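# Strong Mixing from Finite Alphabets: Generic tanh Echo State Networks with Fine Quantization or Small Leak

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration theory for contractive reservoirs with finitely many input values requires regular observables. The usual justification is a linear example whose state process is not strongly mixing. We show that nonlinearity can remove this obstruction. We consider contractive tanh echo state networks with at least two neurons, i.i.d. scalar inputs, and dense weights satisfying explicit conditions that hold almost everywhere. We prove that the stationary state has a square-integrable density and is exponentially strongly mixing in two regimes. The first is *every* sufficiently fine quantization of a bounded input with a density, for networks without leak or with leak rate at most one half. The second is *binary* input, injected additively at diffusive scale, for *every* sufficiently small leak rate. In the second regime the effective sample size is at least a constant times $(1-L)T$, where $L$ is the contraction certificate, for all bounded measurable observables. Linear versions of these networks are never strongly mixing on a finite alphabet. Both results follow from a general theorem: if a random contraction has a suitably diffuse value and Jacobian, its transfer operator has a spectral gap that survives weak approximation of its law. The thresholds and constants are not explicit.

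## 1 Introduction

A reservoir readout is trained on one dependent trajectory, so its accuracy depends on how much of that trajectory counts as fresh data. Singh and Raman [22] address this question for reservoirs that contract by a factor $L<1$ and receive i.i.d. symbols from a finite alphabet. They obtain an effective sample size of at least $(1-L)T$ for Lipschitz observables. Their bounds deteriorate with the Lipschitz constant and do not cover class labels or threshold features. They also show that $x_{t+1}=(x_t+u_t)/2$, driven by fair bits, never forgets its initial state. This raises a basic question: *can an echo state network with finitely many input values mix for all bounded observables at once?*

**Known results and the missing step.** Strong mixing of nonlinear recursions is normally proved from a density component in the input, through minorization [20]. With discrete input, even a scalar linear recursion can fail to be strongly mixing [2]. This example helped motivate weaker dependence notions based on restricted classes of test functions [6], and it continues to be used to show the limits of mixing assumptions [28]. Reservoir risk bounds [13, 22] and curvature-based concentration [17], including its recent matrix form [27], rely on Lipschitz regularity. To our knowledge, strong mixing has not been proved for any echo state network with injective updates and a nondegenerate finite-valued input.

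**Closest related theory.** A finite-alphabet reservoir is an iterated function system, for which even the existence of a stationary density is delicate. Bernoulli convolutions have a density for almost every contraction ratio above one half [23], but not for every such ratio [9]. For nonlinear systems, Feng and Simon obtain densities for almost every parameter under transversality and entropy conditions [10]. Lindenstrauss and Varjú obtain them for similarities in dimension at least three, with ratios near one, when the rotations have a spectral gap [19].

Closest in method are results that use expansion or transversality of directions to suppress high frequencies. They include Tsujii's work on skew products [26], the absolute continuity theorem of Brown, Lee, Obata and Ruan for mildly dissipative random systems [4], and the spectral gaps of DeWitt and Dolgopyat for volume-preserving random diffeomorphisms [7]. Our main theorems concern maps that contract in every direction and whose stationary density is not known in advance.

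**Our viewpoint: follow the direction of an oscillation.** A measurable observable can oscillate at arbitrarily high frequency. In a linear reservoir, all input words carry a wave to waves with the same wave vector. For a finite alphabet, their phases nearly agree at some frequencies, so averaging does not destroy the wave. In a nonlinear reservoir, different words reach the same region with different Jacobians. The transported waves then point in different directions and are nearly orthogonal, whatever their phases.

**Mechanism in brief.** We compare the discrete system with a limit driven by continuous input. Low frequencies behave as they do in the limit, where contraction damps them. High frequencies are bounded by a positive operator on positions and directions. That operator loses mass because no probability measure on directions is invariant under an open set of matrices. A Lie bracket computation shows that tanh networks generate such a set.

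**Contributions.** For at least two neurons and i.i.d. inputs, we prove the following.

- **A stability theorem.** If the value and Jacobian of a bi-Lipschitz $C^2$ random contraction have a joint density, and its transition kernel is continuous in total variation, then all nearby laws have a uniform spectral gap. Finitely supported laws are included (Theorem 3.2).
- **Quantized inputs.** Generic dense contractive tanh networks, without leak or with leak rate at most one half, are exponentially strongly mixing under every sufficiently fine quantization of a bounded input with a density (Theorem 4.2).
- **Binary inputs near criticality.** With additive input at diffusive scale, two symbols suffice for all small leak rates. The mixing time scale is $O(1/(1-L))$ (Theorem 4.3).
- **Learning without regularity.** In these regimes, stationary time averages concentrate and ridge readouts generalize for bounded measurable features and targets (Section 5).

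## 2 Setting and Mixing Preliminaries

### 2.1 Reservoirs as random contractions

Let $X\subseteq\mathbb R^N$ be closed and convex, with $0$ in its interior. Fix $0<\ell\le L<1$. Let $\mathcal F$ be the space of $C^2$ maps $F:X\to X$ satisfying

$$\ell|x-y|\le |F(x)-F(y)|\le L|x-y|,\tag{1}$$

with the topology of $C^2$ convergence on compact sets. Fix $M<\infty$, and let $\mathcal M$ be the set of probability laws on $\mathcal F$ with $\mathbb E e^{2|F(0)|}\le M$. We give $\mathcal M$ the weak topology. For compact $X$, the moment condition is automatic when $M$ is large.

A law $\mu\in\mathcal M$ defines the chain $x_{t+1}=F_t(x_t)$, with $F_t\sim\mu$ independent. We write $P$ for its kernel and $\pi$ for its unique stationary law [8]. A finite alphabet corresponds to a finitely supported $\mu$.

### 2.2 The transfer operator

Let $\mathcal H=L^2(X,e^{2|x|}dx)$, with norm $\|\cdot\|$. Cauchy–Schwarz gives $\|g\|_{L^1}\le c_N\|g\|$. Let $\mathcal H_0$ be the subspace of functions with integral zero. With $J_F=|\det DF|$, define

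$$(\mathcal L_Fg)(F(x))=g(x)/J_F(x),\qquad \mathcal L_Fg=0\ \text{ off }F(X),\qquad \mathcal L_\mu=\mathbb E\,\mathcal L_F .$$

If $x_0$ has density $g$, then $x_t$ has density $\mathcal L_\mu^tg$.

**Definition 2.1** (Spectral gap)**.** *For $C,\tau\ge1$, the reservoir has a $(C,\tau)$-gap if it has a stationary density $\rho$ with $\|\rho\|\le C$ and*

$$\|\mathcal L_\mu^tg\|\le Ce^{-t/\tau}\|g\|\qquad(g\in\mathcal H_0,\ t\ge0).\tag{2}$$

### 2.3 Mixing coefficients and two obstructions

For the stationary chain, put

$$\alpha_{\rm mix}(t)=\sup_{A,B}\big|\mathbb P(x_0\in A,\,x_t\in B)-\pi(A)\pi(B)\big|,\qquad \beta_{\rm mix}(t)=\int\|P^t(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx).$$

For Markov chains these equal the usual coefficients between the whole past and the whole future [3]. The chain is *strongly mixing* if $\alpha_{\rm mix}(t)\to0$. The next proposition records versions of the classical obstructions. All proofs are in Appendix A.

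**Proposition 2.2** (Finite-alphabet obstructions)**.** *Suppose $\mu$ has finite support.*

1. *If $\pi$ has no atoms, then $\beta_{\rm mix}(t)=1$ for all $t$.*
2. *Suppose the support consists of at least two maps $F_s(x)=Ax+v_s$ of $\mathbb R^N$, with a common invertible matrix $A$ and $\|A\|<1$. Then $\alpha_{\rm mix}(t)\ge1/8$ for all $t\ge1$.*

By the first part, minorization cannot prove the results below. By the second, neither a large alphabet nor weak contraction helps a linear reservoir.

## 3 Stability of the Spectral Gap under Discretization

The following assumption is imposed only on a limiting law.

**Assumption 3.1** (Diffuse value and Jacobian)**.** *For $F\sim\mu$:*

1. *For every $x\in X$, the pair $(F(x),DF(x))$ has a density on $\mathbb R^N\times\mathbb R^{N\times N}$.*
2. *The law of $F(x)$ is continuous in $x$ in total variation.*

**Theorem 3.2** (Stability of the gap)**.** *Let $N\ge2$, and let $\mu\in\mathcal M$ satisfy Assumption 3.1. There are constants $C,\tau$ and a neighborhood $\mathcal U$ of $\mu$ in $\mathcal M$ such that every $\mu'\in\mathcal U$ has a $(C,\tau)$-gap. Moreover, the stationary densities satisfy $\|\rho_{\mu'}-\rho_\mu\|\to0$ as $\mu'\to\mu$.*

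**Interpretation.** For finitely supported $\mu'$, the kernels of $\mu'$ and $\mu$ are at total variation distance one from every state. Theorem 3.2 nevertheless applies to all such laws in $\mathcal U$, with no arithmetic condition and no exceptional null set. For compact $X$, it therefore gives open sets of finite iterated function systems whose stationary laws have $L^2$ densities.

## 4 Strong Mixing of tanh Reservoirs

Throughout this section, $W\in\mathbb R^{N\times N}$, $U,b\in\mathbb R^N$, and the input is scalar and i.i.d.

**Assumption 4.1** (Generic weights)**.**

1. *$N\ge2$, and $W$ is invertible with no zero entry.*
2. *The entries of $U$ are linearly independent over $\mathbb Q$, and $V:=W^{-1}U$ has no zero entry.*
3. *$\|W\|<1$ in operator norm.*

These conditions hold almost surely if $N\ge2$, the entries are drawn independently from densities, and $W$ is then rescaled to a norm below one. The bias $b$ is arbitrary.

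### 4.1 Finely quantized inputs

On $X=[-1,1]^N$, consider the standard echo state network

$$F_u(x)=(1-\alpha)x+\alpha\tanh(Wx+Uu+b).\tag{3}$$

**Theorem 4.2** (Quantized inputs)**.** *Let Assumption 4.1 hold, and suppose that $\alpha=1$ or $0<\alpha<1/(1+\|W\|)$. Let $\nu$ be a law with a density on a compact interval $I$. There are $\delta>0$ and $C,\tau$ such that (3) has a $(C,\tau)$-gap for every input law $\nu'$ on $I$ within Wasserstein–1 distance $\delta$ of $\nu$. The same constants apply to all weights within distance $\delta$ of $(W,U,b)$. For fixed weights, the stationary densities converge in $\mathcal H$ as $\nu'\to\nu$.*

In particular, the theorem covers every quantizer $Q:I\to I$ with $\sup_u|Q(u)-u|\le\delta$. The condition on $\alpha$ makes the updates injective, and it allows every $\alpha\le1/2$.

### 4.2 Binary inputs near criticality

Now keep the alphabet fixed and let the leak rate decrease. On $X=\mathbb R^N$, consider

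$$F_u(x)=(1-\alpha)x+\alpha\tanh(Wx+b)+\sqrt\alpha\,Vu.\tag{4}$$

The input enters outside the activation, and the factor $\sqrt\alpha$ keeps state fluctuations of order one. The contraction certificate is $L_\alpha=1-\alpha(1-\|W\|)$. For bounded inputs, each such network has a compact invariant cube, so on a finite alphabet it satisfies the standing assumptions of [22].

**Theorem 4.3** (Binary inputs)**.** *Let Assumption 4.1 hold. Fix a bounded input law with mean zero and variance one, such as the uniform law on $\{-1,1\}$. There are $\alpha_0>0$ and $C$ such that (4) has a $\big(C,\,C/(1-L_\alpha)\big)$-gap for every $\alpha\in(0,\alpha_0]$. As $\alpha\to0$, its stationary density converges in $\mathcal H$ to that of*

$$dx=\big(-x+\tanh(Wx+b)\big)\,dt+V\,dB_t,\tag{5}$$

*where $B$ is a scalar Brownian motion.*

**A linear comparison.** Replace tanh by the identity in (3) or (4). By Proposition 2.2, the resulting reservoir is not strongly mixing for any nondegenerate finite-valued input. Yet it has the same contraction certificate. The certificate alone therefore cannot decide whether rough observables mix.

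### 4.3 Beyond uniform contraction

On a compact state space, one contracting input value is enough.

**Proposition 4.4** (Arbitrary gain)**.** *In Theorem 4.2, take $\alpha=1$. Replace $\|W\|<1$ by the condition that $F_{u_*}$ is a strict contraction of $X$ for some $u_*$ in the support of $\nu$. Then the conclusions still hold, and the stationary law in question is unique among absolutely continuous laws.*

For any $W$, the map $F_u$ is a strict contraction once $|u|$ is large, because all neurons saturate.

## 5 Effective Sample Size and Readout Guarantees

### 5.1 Concentration for measurable observables

Write $\overline f_T=T^{-1}\sum_{t=1}^Tf(x_t)$.

**Theorem 5.1** (Mixing and concentration)**.** *Suppose the reservoir has a $(C,\tau)$-gap, and let $x_0\sim\pi=\rho\,dx$. There are $c',C'>0$, depending only on $C$ and $N$, such that:*

1. *$\alpha_{\rm mix}(t)\le C'e^{-t/\tau}$.*
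2. *For every measurable $f:X\to[-1,1]$ and every $\varepsilon>0$,*
$$\mathbb P\big(|\overline f_T-\pi(f)|\ge\varepsilon\big)\le2\exp(-c'\varepsilon^2T/\tau).$$
3. *For every measurable $\psi:X\to\mathbb R^p$ with $|\psi|\le1$, we have $\mathbb E|\overline\psi_T-\pi(\psi)|^2\le C'\tau/T$.*

**Effective sample size.** The theorem certifies $T_{\rm eff}=T/\tau$. Under Theorem 4.2 this is a fixed fraction of $T$, uniformly over fine quantizers. Under Theorem 4.3 it is $(1-L_\alpha)T/C$. In that regime, the scaling found in [22] for Lipschitz observables extends to all bounded ones. On a finite alphabet, $\beta_{\rm mix}$ is still identically one.

### 5.2 Ridge readouts

For features $\phi:X\to\mathbb R^p$, a target $y:X\to\mathbb R$ and $\lambda>0$, let $\mathcal R_\lambda(w)=\pi\big((w^\top\phi-y)^2\big)+\lambda|w|^2$. Let $w^\star$ minimize it, and let $\widehat w$ minimize its empirical version on $x_1,\dots,x_T$.

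**Corollary 5.2** (Ridge without regularity)**.** *In the setting of Theorem 5.1, let $\phi$ and $y$ be measurable, with $|\phi|\le B$ and $|y|\le Y$. Then*

$$\mathbb E\,\mathcal R_\lambda(\widehat w)-\mathcal R_\lambda(w^\star)\le 2C'\,\frac{B^2Y^2(B^2+\lambda)^2}{\lambda^3}\cdot\frac{\tau}{T}.$$

The bound involves neither Lipschitz constants nor the number of features $p$.

## 6 Conclusion, Limitations, and Outlook

Finite alphabets prevent strong mixing in the linear reservoirs of Proposition 2.2, but they need not do so in nonlinear ones. For generic tanh networks with at least two neurons, fine quantization in (3) or a small leak in (4) gives a stationary density and concentration for every bounded observable.

**Limitations.** The proof uses compactness. It gives no values for $\delta$, $\alpha_0$ or $C$, and no control of their dependence on $N$ or the weights. The concentration results assume a stationary start. By (2), an initial density in $\mathcal H$ also converges exponentially in total variation. A deterministic initial state does not, since it can reach only countably many points. Some restriction on the alphabet or contraction is necessary: if the images $F_s(X)$ are disjoint, the state determines its entire past.

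**Outlook.** Our argument does not apply to a single neuron, where there are no directions to separate. It also leaves open the smallest alphabet that makes a given network strongly mixing, and whether the gap holds in $L^2(\pi)$.

## A Complete Proofs

Hilbert spaces are complex, and $\mathbb S$ denotes the unit sphere of $\mathbb R^N$.

### A.1 Proofs for Section 2

**Proof of Proposition 2.2.** Each $P^t(x,\cdot)$ has finite support, which proves (1).

For (2), we first show that $\pi$ has no atoms. Otherwise, stationarity implies that every $F_s^{-1}$ maps the finite set of heaviest atoms into itself. These maps strictly expand distances, so the set is a single common fixed point. This forces all $v_s$ to coincide, a contradiction.

Fix $t$ and $\varepsilon>0$. By the pigeonhole principle on a torus, the set

$$\{\xi:\ |e^{i\xi\cdot A^jv_s}-1|\le\varepsilon/t\ \text{ for all }s\text{ and }0\le j<t\}$$

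has positive lower density in $\mathbb R^N$. By Wiener's lemma, the average of $|\widehat\pi|^2$ over large balls tends to zero. Hence the set contains a point $\xi$ with $|\widehat\pi(\xi)|\le\varepsilon$.

Put $Z=e^{i\xi\cdot x_t}$ and $Z'=e^{i\xi\cdot A^tx_0}$. Then $|Z-Z'|\le\varepsilon$ and $|\mathbb EZ|\le\varepsilon$, so

$$\operatorname{Cov}(\operatorname{Re}Z,\operatorname{Re}Z')+\operatorname{Cov}(\operatorname{Im}Z,\operatorname{Im}Z')\ge1-2\varepsilon.$$

Each covariance is at most $4\alpha_{\rm mix}(t)$. Let $\varepsilon\to0$. □

### A.2 Proofs for Section 3

#### A.2.1 The limiting operator

**Lemma A.1** (Basic bounds)**.** *If $F\in\mathcal F$, $R\ge0$, and $g$ vanishes on $\{|x|<R\}$, then*

$$\|\mathcal L_Fg\|\le\ell^{-N/2}e^{|F(0)|-(1-L)R}\|g\|.\tag{6}$$

*In particular, $\|\mathcal L_\mu\|\le C_0:=\ell^{-N/2}M^{1/2}$ on $\mathcal M$. If $\mu_k\to\mu$ in $\mathcal M$, then $\mathcal L_{\mu_k}g\to\mathcal L_\mu g$ for every $g\in\mathcal H$.*

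*Proof.* A change of variables gives $\|\mathcal L_Fg\|^2=\int|g|^2J_F^{-1}e^{2|F|}dx$. Now use $J_F\ge\ell^N$ and $|F(x)|\le|F(0)|+L|x|$.

If $F_k\to F$, the same formula gives $\|\mathcal L_{F_k}g\|\to\|\mathcal L_Fg\|$. The identity $\int\varphi\,\mathcal L_{F_k}g=\int(\varphi\circ F_k)g$, for $\varphi\in C_c$, gives weak convergence. So $\mathcal L_{F_k}g\to\mathcal L_Fg$ in norm. Skorokhod representation and the uniform integrability supplied by (6) prove the last claim. □

For the rest of Section A.2, $\mu$ satisfies Assumption 3.1. Let $p(x,y,A)$ be a jointly measurable density of $(F(x),DF(x))$, and let $p(x,y)=\int p(x,y,A)\,dA$.

**Lemma A.2** (Decay in the limit)**.** *We have $\|\mathcal L_\mu^n|_{\mathcal H_0}\|\to0$. If $\gamma$ is measurable with $0\le\gamma<1$, then the operator*

$$\mathcal Kg(y)=\int\gamma(x,y)p(x,y)g(x)\,dx$$

*satisfies $\|\mathcal K^n\|\to0$ on $\mathcal H$.*

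*Proof.* We first show that every kernel between $0$ and $p$ defines a compact operator. By (6), its part with $|x|>R$ has arbitrarily small norm for large $R$.

For $|x|\le R$, the densities $p(x,\cdot)$ form a compact subset of $L^1$, by Assumption 3.1(2). Hence the sets $E_x=\{y:p(x,y)>K\text{ or }|y|>K\}$ satisfy $\sup_{|x|\le R}\mathbb P(F(x)\in E_x)\to0$ as $K\to\infty$. Also, $\int_Xp(x,y)\,dx\le\ell^{-N}$ for almost every $y$, because $J_F\ge\ell^N$. By Cauchy–Schwarz, the part of the kernel with $|x|\le R$ and $y\in E_x$ has squared operator norm at most

$$\ell^{-N}\sup_{|x|\le R}\mathbb E\big[e^{2R+2|F(0)|}\mathbf 1\{F(x)\in E_x\}\big],$$

which tends to zero. The remaining kernel is bounded with bounded support, so it is Hilbert–Schmidt.

It now suffices to exclude eigenvalues of modulus at least one. If $\mathcal Kg=\zeta g$ with $g\ne0$, then

$$|\zeta|\,\|g\|_{L^1}\le\iint\gamma(x,y)p(x,y)|g(x)|\,dy\,dx<\|g\|_{L^1}.$$

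If $\mathcal L_\mu g=\zeta g$ with $0\ne g\in\mathcal H_0$, choose a bounded 1-Lipschitz $\varphi$ with $\int\varphi g\ne0$. Then

$$|\zeta|^n\Big|\int\varphi g\Big|=\Big|\int\big(P^n\varphi(x)-P^n\varphi(0)\big)g(x)\,dx\Big|\le L^n\int|x||g(x)|\,dx,$$

so $|\zeta|\le L$. □

#### A.2.2 An operator on positions and directions

A matrix $A\in GL_N$ acts on $\mathbb S$ by $A\star\xi=A^{-\top}\xi/|A^{-\top}\xi|$. The associated unitary representation on $L^2(\mathbb S)$ is

$$\varpi(A)v(\eta)=|\det A|^{1/2}\,|A^\top\eta|^{-N/2}\,v\big(A^\top\eta/|A^\top\eta|\big).$$

The measure $|\varpi(A)v|^2d\eta$ is the image of $|v|^2d\xi$ under this action. The next lemma is a form of the classical invariant-measure argument of [11, 5]. It is the step that needs $N\ge2$.

**Lemma A.3** (Strict loss of norm)**.** *If $N\ge2$ and $\sigma$ is an absolutely continuous probability measure on $GL_N$, then $\|\int\varpi\,d\sigma\|<1$.*

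*Proof.* Otherwise, there are unit vectors $v_j$ with

$$\iint\|\varpi(A)v_j-\varpi(A')v_j\|^2\,d\sigma(A)\,d\sigma(A')=2-2\Big\|\int\varpi(A)v_j\,d\sigma(A)\Big\|^2\to0.$$

Along a subsequence, the integrand tends to zero almost everywhere, and $|v_j|^2d\xi$ converges weakly to a probability measure $m$. Thus $A\star m=A'\star m$ for almost every pair $(A,A')$.

The stabilizer of $m$ is then a closed subgroup of positive Haar measure. By Steinhaus's theorem it is open, so it contains every matrix of positive determinant. Rotation invariance makes $m$ uniform. But the uniform measure is not invariant under $\operatorname{diag}(2,1,\dots,1)$. □

Let $\widehat{\mathcal H}=L^2(X,e^{2|x|}dx;L^2(\mathbb S))$. Define

$$(\widehat{\mathcal L}_Fq)(F(x))=J_F(x)^{-1}\varpi(DF(x))\,q(x),$$

with value zero off $F(X)$, and put $\widehat{\mathcal L}=\mathbb E\,\widehat{\mathcal L}_F$. The chain rule gives $\widehat{\mathcal L}_{F\circ G}=\widehat{\mathcal L}_F\widehat{\mathcal L}_G$.

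**Lemma A.4** (Decay with directions)**.** *If $N\ge2$, then $\|\widehat{\mathcal L}^n\|\to0$.*

*Proof.* Where $0<p(x,y)<\infty$, set

$$\Pi(x,y)=p(x,y)^{-1}\int\varpi(A)\,p(x,y,A)\,dA,$$

and elsewhere set $\Pi=0$. By Lemma A.3, $\gamma:=\|\Pi\|<1$ everywhere. Testing against a function of $y$ and changing variables gives

$$\widehat{\mathcal L}q(y)=\int p(x,y)\,\Pi(x,y)q(x)\,dx.$$

Write $|q|(x)=\|q(x)\|_{L^2(\mathbb S)}$. Then $|\widehat{\mathcal L}q|\le\mathcal K|q|$, and by induction $|\widehat{\mathcal L}^nq|\le\mathcal K^n|q|$. Apply Lemma A.2. □

#### A.2.3 Transport of high frequencies

Extend a function $a$ on $\mathbb S$ homogeneously of degree zero, and let $a(D)$ be the corresponding Fourier multiplier. We use the following theorem of Tartar [25] and Gérard [12].

*Let $v_k^1,\dots,v_k^d$ tend weakly to zero in $L^2(\mathbb R^N)$, with supports in a fixed compact set. Along a subsequence, there is a Hermitian positive semidefinite matrix $(m_{ij})$ of finite measures on $\mathbb R^N\times\mathbb S$ such that, for all continuous $\varphi$ and $a$,*

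$$\int\varphi\,\big(a(D)v_k^i\big)\,\overline{v_k^j}\,dx\longrightarrow\int\varphi(x)a(\xi)\,dm_{ij}.\tag{7}$$

We call $m_{ii}$ the *defect measure* of $(v_k^i)$. Positive semidefiniteness gives $|m_{12}|\le\sqrt{m_{11}m_{22}}$, where the square root is taken on densities with respect to any dominating measure.

Put $X_R=X\cap\{|x|\le R\}$ and $\widehat F(x,\xi)=(F(x),DF(x)\star\xi)$. We need the change-of-variables rule for defect measures when the map varies along the sequence. The proof follows the classical argument for singular integrals [21].

**Lemma A.5** (Varying changes of variables)**.** *Suppose $h_k\rightharpoonup0$ in $L^2(X_R)$ with defect measure $m$, and $F_k\to F$ in $\mathcal F$. Then $\mathcal L_{F_k}h_k\rightharpoonup0$, with defect measure $m_F:=\widehat F_\sharp(J_F^{-1}m)$.*

*Proof.* The functions $\mathcal L_{F_k}h_k$ are bounded in $L^2$ and supported in a fixed compact set. They tend weakly to zero because $\int(\varphi\circ F_k)h_k\to0$ for continuous $\varphi$.

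It suffices to check (7) for smooth $a$. In that case $a(D)$ is a constant multiple of the identity plus principal-value convolution with a kernel $\Gamma$, which is smooth off the origin and homogeneous of degree $-N$ [24, Chapter III]. We claim that, for $h\in L^2(X_R)$ and almost every $x\in X_R$,

$$\big(a(D)\mathcal L_Fh\big)(F(x))=J_F(x)^{-1}\big(a(DF(x)^{-\top}D)h\big)(x)+\int_{X_R}r_F(x,y)h(y)\,dy,\tag{8}$$

where $r_F(x,y)=\Gamma(F(x)-F(y))-\Gamma(DF(x)(x-y))$.

First take $h\in C_c^1(\operatorname{int}X_R)$ and an interior point $x$. Replacing $F$ by its affine approximation at $x$ turns the left side of (8) into the first term on the right. The two identity contributions agree. After changing variables, the two principal values are truncated at $|F(x)-F(y)|>\varepsilon$ and at $|DF(x)(x-y)|>\varepsilon$. These regions differ in a set of volume $O(\varepsilon^{N+1})$, on which the kernels are $O(\varepsilon^{-N})$. This proves (8) for such $h$. The operator bounds below extend it by density.

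By (1) and Taylor's theorem, $|r_{F_k}(x,y)|\le C|x-y|^{1-N}$ on $X_R\times X_R$, uniformly in $k$. Also, $r_{F_k}\to r_F$ uniformly away from the diagonal. Schur's test shows that the corresponding operators converge in norm to a compact operator. Their values at $h_k$ therefore tend to zero in $L^2$.

Up to $o(1)$, the integral in (7) for $\mathcal L_{F_k}h_k$ is thus $\int(b_k(x,D)h_k)\overline{h_k}\,dx$, where

$$b_k(x,\xi)=\varphi(F_k(x))\,J_{F_k}(x)^{-1}a(DF_k(x)^{-\top}\xi).$$

Expand $b_k=\sum_jb_{kj}(x)Y_j(\xi)$ in spherical harmonics, so that $b_k(x,D)=\sum_jb_{kj}Y_j(D)$. The $\xi$-derivatives of $b_k$ of each order are uniformly bounded on $X_R\times\mathbb S$. Hence $\sum_j\sup_k\|b_{kj}\|_\infty\|Y_j\|_\infty<\infty$. Each $b_{kj}$ converges uniformly as $k\to\infty$. Applying (7) term by term gives the limit

$$\int\varphi(F(x))\,J_F(x)^{-1}a(DF(x)\star\xi)\,dm=\int\varphi\,a\,dm_F.\qquad\square$$

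**Lemma A.6** (High-frequency bound)**.** *Let $\mu_k\to\mu$ in $\mathcal M$. Let $h_k\rightharpoonup0$ in $\mathcal H$, with supports in $X_R$ and $\limsup\|h_k\|\le1$. For every $n\ge1$,*

$$\limsup_k\|\mathcal L_{\mu_k}^nh_k\|\le\|\widehat{\mathcal L}^n\|.$$

*Proof.* Pass to a subsequence that attains the upper limit and has a defect measure $m$. Write its Lebesgue decomposition as $m=q^2\,dx\,d\xi+m^{\rm s}$, with $q\ge0$. Taking $a=1$ in (7) gives $\|q\|_{\widehat{\mathcal H}}\le1$.

Let $\Phi_k$ and $\Psi_k$ be independent compositions of $n$ independent maps with law $\mu_k$. By Skorokhod representation, we may assume that they converge almost surely to the corresponding independent compositions $\Phi,\Psi$ for $\mu$. These compositions satisfy (1) with $\ell^n$ in place of $\ell$. We have

$$\|\mathcal L_{\mu_k}^nh_k\|^2=\mathbb E\,\langle\mathcal L_{\Phi_k}h_k,\mathcal L_{\Psi_k}h_k\rangle.\tag{9}$$

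Fix an outcome. Every subsequence of the pair $(\mathcal L_{\Phi_k}h_k,\mathcal L_{\Psi_k}h_k)$ has a further subsequence satisfying (7). By Lemma A.5, its diagonal measures are $m_\Phi$ and $m_\Psi$. Therefore

$$\limsup_k\big|\langle\mathcal L_{\Phi_k}h_k,\mathcal L_{\Psi_k}h_k\rangle\big|\le\int e^{2|y|}\,d\sqrt{m_\Phi m_\Psi}.\tag{10}$$

The map $\widehat\Phi$ is injective and locally bi-Lipschitz, so it preserves the Lebesgue decomposition. The absolutely continuous part of $m_\Phi$ has density $(\widehat{\mathcal L}_\Phi q)^2$. The same holds for $\Psi$.

We next show that the singular parts contribute nothing to (10). For every $(x,\xi)$, the law of $\widehat\Phi(x,\xi)$ is absolutely continuous. To see this, condition on the first $n-1$ maps and use Assumption 3.1(1), noting that $A\mapsto A\star\xi$ is a submersion. Given $\Psi$, let $Z$ be a null set carrying the singular part of $m_\Psi$. Then

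$$\mathbb E[m_\Phi(Z)\mid\Psi]\le\ell^{-nN}\int\mathbb P\big(\widehat\Phi(x,\xi)\in Z\mid\Psi\big)\,dm(x,\xi)=0.$$

So the right side of (10) almost surely equals $\langle\widehat{\mathcal L}_\Phi q,\widehat{\mathcal L}_\Psi q\rangle$.

By (6) and independence, the inner products in (9) have bounded second moments. The reverse Fatou lemma therefore applies, and

$$\limsup_k\|\mathcal L_{\mu_k}^nh_k\|^2\le\mathbb E\langle\widehat{\mathcal L}_\Phi q,\widehat{\mathcal L}_\Psi q\rangle=\|\widehat{\mathcal L}^nq\|^2\le\|\widehat{\mathcal L}^n\|^2.\qquad\square$$

#### A.2.4 Proof of Theorem 3.2

By Lemmas A.2 and A.4, we can choose $n$ with $\|\mathcal L_\mu^n|_{\mathcal H_0}\|\le1/8$ and $\|\widehat{\mathcal L}^n\|\le1/8$. Then choose $R$ with $C_0^ne^{-(1-L)R}\le1/8$. We claim that

$$\|\mathcal L_{\mu'}^n|_{\mathcal H_0}\|\le1/2\tag{11}$$

for all $\mu'$ in a neighborhood of $\mu$.

Suppose not. Then there are $\mu_k\to\mu$ and unit vectors $g_k\in\mathcal H_0$ with $\|\mathcal L_{\mu_k}^ng_k\|>1/2$. Pass to a subsequence with $g_k\rightharpoonup g\in\mathcal H_0$. Then $\|g\|\le1$ and $\limsup\|g_k-g\|\le1$. Decompose

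$$g_k=g+(g_k-g)\mathbf 1_{X_R}+(g_k-g)\mathbf 1_{X\setminus X_R}.$$

After applying $\mathcal L_{\mu_k}^n$, each term has upper limiting norm at most $1/8$. This follows from Lemma A.1 for the first term, Lemma A.6 for the second, and (6) for the third. The total is at most $3/8$, a contradiction.

Together with $\|\mathcal L_{\mu'}\|\le C_0$, inequality (11) gives (2) with uniform constants. For a probability density $g_0\in\mathcal H$, the increments $\mathcal L_{\mu'}^t(\mathcal L_{\mu'}g_0-g_0)$ are then summable. Hence $\mathcal L_{\mu'}^tg_0$ converges to a stationary density $\rho_{\mu'}$, and

$$\|\rho_{\mu'}-g_0\|\le C_1\|\mathcal L_{\mu'}g_0-g_0\|$$

for a uniform constant $C_1$. A fixed choice of $g_0$ bounds $\|\rho_{\mu'}\|$ uniformly. The choice $g_0=\rho_\mu$, together with Lemma A.1, gives $\rho_{\mu'}\to\rho_\mu$. □

### A.3 Proofs for Section 4

#### A.3.1 Generating all values and Jacobians

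We apply the Lie-algebraic approach to accessibility [16] to the state together with its Jacobian. Accessibility of the state alone in recurrent networks was studied in [1].

Write $z=Wx+b$ and $d_i(x,u)=\operatorname{sech}^2(z_i+U_iu)$. Our bracket convention is $[Y,Z]=DZ\,Y-DY\,Z$. The *lift* of a vector field $Y$ to $\mathbb R^N\times GL_N$ is $\widetilde Y(x,A)=(Y(x),DY(x)A)$. Lifting preserves brackets.

Call a Lie algebra $\mathfrak g$ of smooth vector fields *full at $x_0$* if the pairs $(Y(x_0),DY(x_0))$, for $Y\in\mathfrak g$, span $\mathbb R^N\times\mathbb R^{N\times N}$. Equivalently, its lifts span the tangent space at every point $(x_0,A)$. The *$k$-jet* of a field at $x_0$ is its Taylor polynomial of degree $k$ there.

**Lemma A.7** (Bracket computation)**.** *Assume parts (1) and (2) of Assumption 4.1. Let $H$ be analytic near $0\in\mathbb R^N$, with $H(d)=\sum_ic_id_ie_i+O(|d|^2)$ and all $c_i\ne0$. Suppose that, for all large $|u|$, the field $x\mapsto H(d(x,u))$ has the same 3-jet at $x_0$ as some element of $\mathfrak g$. Then $\mathfrak g$ is full at $x_0$.*

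*Proof.* Let $\sigma_i=\operatorname{sign}U_i$ and $q_i=e^{-2\sigma_iz_i}e^{-2|U_i|u}$. Then $d_i=4q_i/(1+q_i)^2$. For large positive $u$, expansion in $q$ writes the 3-jet of $H(d)$ as an absolutely convergent series in the exponentials $\exp(-2u\sum_ik_i|U_i|)$, with $k\in\mathbb N_0^N$.

By rational independence the rates are distinct, and only finitely many lie below any bound. Project the series onto the quotient by the 3-jets of $\mathfrak g$. The sum vanishes for large $u$, so every projected coefficient vanishes, since otherwise the slowest nonzero term would dominate. The coefficient with $k=e_i$ is the 3-jet of $4c_ie^{-2\sigma_iz_i}e_i$. Letting $u\to-\infty$ gives the opposite sign in the exponent.

Put $E_{ij}^\pm=e^{\pm2z_j}e_i$. We have shown that $\mathfrak g$ realizes the 3-jets of all $E_{ii}^\pm$. Apply the identity

$$[e^{a\cdot x}v,\,e^{a'\cdot x}v']=e^{(a+a')\cdot x}\big((a'\cdot v)v'-(a\cdot v')v\big)$$

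twice. For $i\ne j$, it gives constants $c_{ij}^\pm$ with

$$[E_{ii}^+,[E_{ii}^-,E_{jj}^\pm]]=c_{ij}^\pm E_{jj}^\pm-8W_{ii}W_{ij}E_{ij}^\pm.$$

The 1-jet of a double bracket depends only on the 3-jets of its entries. Since $W_{ii}W_{ij}\ne0$, the algebra $\mathfrak g$ realizes the 1-jet of every $E_{ij}^\pm$. These 1-jets are nonzero multiples of $(e_i,\pm2e_ie_j^\top W)$. They span because $W$ is invertible. □

For $w\in\mathbb R^n$, write $F_w=F_{w_n}\circ\cdots\circ F_{w_1}$.

**Lemma A.8** (Full rank)**.** *Consider (3) under parts (1) and (2) of Assumption 4.1, with $\alpha$ as in Theorem 4.2. There is $n$ such that, for every $x\in X$, the map $w\mapsto(F_w(x),DF_w(x))$ has rank $N+N^2$ at almost every $w\in\mathbb R^n$.*

*Proof.* Let $D=\operatorname{diag}(d_i)$. The matrix $DF_u=(1-\alpha)I+\alpha DW$ is invertible everywhere. Thus $\widetilde F_u(x,A)=(F_u(x),DF_u(x)A)$ is a local diffeomorphism.

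Fix $x$, and let $r$ be the largest rank of $w\mapsto\widetilde F_w(x,I)$ over all words of all positive lengths. By the constant rank theorem, a neighborhood of a maximizing word is mapped submersively onto an $r$-dimensional submanifold $\mathcal N$. Let $\mathfrak g$ be the Lie algebra of fields whose lifts are tangent to $\mathcal N$.

For any $m$, the map $(\zeta,v)\mapsto\widetilde F_v(\zeta)$ on $\mathcal N\times\mathbb R^m$ has rank at most $r$. Its derivative in $\zeta$ already has rank $r$. Hence $(D\widetilde F_v)^{-1}\partial_{v_j}\widetilde F_v$ is tangent to $\mathcal N$. This field is the lift of $(DF_v)^{-1}\partial_{v_j}F_v$, so

$$(DF_v)^{-1}\partial_{v_j}F_v\in\mathfrak g.\tag{12}$$

We show that $\mathfrak g$ is full at every $x_0$.

*Case $\alpha<1$.* For a one-letter word, (12) is the field $\alpha\big((1-\alpha)I+\alpha DW\big)^{-1}DU$. Lemma A.7 applies with $c_i=\alpha U_i/(1-\alpha)$.

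*Case $\alpha=1$.* For $v=(u,u')$ and $j=2$, the field in (12) is

$$W^{-1}D^{-1}V=\sum_iV_i\cosh^2(z_i+U_iu)\,W^{-1}e_i.$$

The functions $1$ and $e^{\pm2U_iu}$ are linearly independent, and $V_i\ne0$. Therefore $G_i^\pm=e^{\pm2z_i}W^{-1}e_i$ belongs to $\mathfrak g$. Since $[G_i^-,G_i^+]=4W^{-1}e_i$, all constant fields belong to $\mathfrak g$.

The field $Z(x)=\sum_iU_i(1-x_i^2)e_i$ satisfies $\partial_uF_u=Z\circ F_u$. Varying the last letter of the words that parametrize $\mathcal N$ shows that $Z\in\mathfrak g$. Hence $[e_i,Z]=-2U_ix_ie_i\in\mathfrak g$.

Now consider the matrix Lie algebra $\mathfrak h=\{DY(x_0):Y\in\mathfrak g,\ Y(x_0)=0\}$. Subtracting constant fields shows that it contains all diagonal matrices and every $W^{-1}e_ke_k^\top W$. Diagonal matrices act by commutation on the off-diagonal units $e_ie_j^\top$ with distinct nonzero weights. So $\mathfrak h$ contains $e_ie_j^\top$ whenever one of its elements has a nonzero $(i,j)$ entry. For suitable $k$, the entry $(W^{-1})_{ik}W_{kj}$ is nonzero. Thus $\mathfrak h$ contains all matrices, and $\mathfrak g$ is full.

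In both cases $r=N+N^2$. Full rank persists when a letter is appended or $x$ is changed slightly. By compactness of $X$, one length $n$ works for all $x$. Analyticity in $w$ then gives full rank almost everywhere. □

#### A.3.2 Proof of Theorem 4.2

We have $F_u(x)-F_u(y)=\big((1-\alpha)I+\alpha\overline DW\big)(x-y)$, where $\overline D$ is diagonal. For $x,y\in X$ and $u\in I$, its entries lie in $[d_0,1]$ for some $d_0>0$. Thus (1) holds uniformly over $u\in I$ and over nearby weights.

Take $n$ from Lemma A.8, and let $\mu$ be the law of $F_w$ with $w\sim\nu^{\otimes n}$. A smooth map of full rank almost everywhere sends absolutely continuous laws to absolutely continuous laws. So $\mu$ satisfies Assumption 3.1(1).

For Assumption 3.1(2), fix $x$. Near a regular word, complete $w\mapsto F_w(x')$ to a local diffeomorphism by adding $n-N$ of the coordinates of $w$. This diffeomorphism depends continuously in $C^1$ on $x'$ near $x$. The image of a continuous density supported in such a neighborhood is therefore continuous in total variation at $x'=x$. Finite sums of such functions approximate the density of $\nu^{\otimes n}$ in $L^1$, and taking images does not increase total variation distance. This proves the required continuity.

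The law of $F_w$ depends continuously on the weights and on the input law. Theorem 3.2 thus gives a uniform gap and convergence of densities for the $n$-step chain. That chain has the same stationary law as the one-step chain, and Lemma A.1 bounds the fewer than $n$ remaining steps. □

#### A.3.3 Proof of Theorem 4.3

Let $V_0(x)=-x+\tanh(Wx+b)$. Let $\Psi$ be the time-one flow map of (5), and let $\mu$ be its law. For $\alpha\le1/4$, let $\Psi_\alpha$ be the composition of $n_\alpha=\lceil1/\alpha\rceil$ independent updates (4), and let $\mu_\alpha$ be its law.

*Uniform bounds.* One update changes distances by a factor between $1-2\alpha$ and $L_\alpha$. Hence $\Psi_\alpha$ satisfies (1) with $\ell=1/32$ and $L=e^{-(1-\|W\|)}$. Starting from $x_0=0$ and unrolling (4) gives

$$|x_j|\le\sqrt N+|V|\,\Big|\sqrt\alpha\sum_{i=1}^j(1-\alpha)^{j-i}u_i\Big|.$$

The squared coefficients $\alpha(1-\alpha)^{2(j-i)}$ sum to at most one. By Hoeffding's lemma, $\mathbb Ee^{2|x_j|}\le M$ uniformly in $\alpha$ and $j$. So all $\mu_\alpha$ lie in one space $\mathcal M$. The calculation behind (6) also bounds the transfer operators of all compositions of at most $n_\alpha$ updates, uniformly in $\alpha$.

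*Convergence.* Put $B^\alpha(t)=\sqrt\alpha\sum_{i\le t/\alpha}u_i$. Along any sequence $\alpha\to0$, Donsker's theorem gives a coupling in which $B^\alpha\to B$ uniformly on $[0,2]$, almost surely. The variables $y_j=x_j-VB^\alpha(j\alpha)$ satisfy

$$y_{j+1}=y_j+\alpha V_0\big(y_j+VB^\alpha(j\alpha)\big).$$

This is an Euler scheme for $\dot y=V_0(y+VB_t)$ with a uniformly vanishing error in the driving path. The first three derivatives of $V_0$ are bounded. Apply Gronwall's inequality to the scheme and to its first two derivatives in the initial state. It gives $\Psi_\alpha\to\Psi$ in $C^2$ on compact sets. Hence $\mu_\alpha\to\mu$, and $\mu\in\mathcal M$ by Fatou's lemma.

*Assumption 3.1.* The flow of (5) and its Jacobian form a non-exploding diffusion on $\mathbb R^N\times GL_N$, with drift $\widetilde V_0$ and constant noise field $\widetilde V$. We use Hörmander's theorem in the following form [14, 15]. If the noise field and the iterated brackets of the noise and drift fields span at every point, then the time-one transition law has a density that is jointly smooth in the initial and final points. By Scheffé's lemma, such a density gives both parts of Assumption 3.1.

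Let $\mathfrak g$ be the Lie algebra spanned by $V$ and the iterated brackets of $V$ and $V_0$. It remains to show that $\mathfrak g$ is full at every $x_0$. Repeated bracketing with $V$ shows that $\mathfrak g$ contains $\partial_u^jV_0(\cdot+uV)|_{u=0}$ for all $j\ge1$. By analyticity in $u$, for every real $u$ it realizes the 3-jet at $x_0$ of

$$V+\partial_uV_0(x+uV)=\sum_iU_i\,d_i(x,u)\,e_i.$$

Lemma A.7 applies with $c_i=U_i$.

Theorem 3.2 now gives a uniform gap for $\mu_\alpha$ when $\alpha$ is small, together with convergence of the densities. Each block has $n_\alpha\le2/\alpha\le2/(1-L_\alpha)$ steps, and the remaining steps were bounded above. This proves the stated time scale. □

#### A.3.4 Proof of Proposition 4.4

Allow any finite $L$ in (1). Since $X$ is compact, the transfer operators remain uniformly bounded, and the tail terms vanish for large $R$. Lemma A.8 does not use $\|W\|<1$. Contraction was otherwise used only to exclude eigenvalues of modulus at least one on $\mathcal H_0$, and to obtain uniqueness.

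Let $P$ be the block kernel from Section A.3.2, and let $x_*$ be the fixed point of $F_{u_*}$. By Assumption 3.1(2), there is a neighborhood $O$ of $x_*$ on which any two laws $P(x,\cdot)$ are within total variation distance $1/2$.

For some $m$, with probability $c>0$, all inputs in $m$ consecutive blocks are so close to $u_*$ that their composition maps $X$ into $O$. Using the same inputs for two initial states gives

$$\sup_{x,x'}\|P^{m+1}(x,\cdot)-P^{m+1}(x',\cdot)\|_{\rm TV}\le1-c/2.$$

Thus $\|\mathcal L_\mu^tg\|_{L^1}\to0$ for $g\in\mathcal H_0$, which excludes those eigenvalues. The proof of Theorem 3.2 now gives the gap for all nearby block laws.

Transfer operators are contractions of $L^1$, and $\mathcal H$ is dense in $L^1$. So every initial density converges under such a block chain to its stationary density $\rho$, which is therefore unique. The one-step image of $\rho$ is also stationary for the block chain, and hence equals $\rho$. □

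### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** Write $\mathcal L$ for the transfer operator. For part (1), the covariance of $\mathbf 1_A(x_0)$ and $\mathbf 1_B(x_t)$ has modulus at most

$$\big\|\mathcal L^t\big((\mathbf 1_A-\pi(A))\rho\big)\big\|_{L^1}\le c_NC^2e^{-t/\tau}.$$

For part (3), center $\psi$, so that $|\psi|\le2$. Applying (2) to each coordinate and then Cauchy–Schwarz gives

$$|\mathbb E\,\psi(x_0)\cdot\psi(x_t)|\le Ce^{-t/\tau}\sum_i\|\psi_ie^{-|x|}\|_{L^2}\,\|\psi_i\rho\|\le4c_NC^2e^{-t/\tau}.$$

Summing over pairs of times proves the claim.

Part (2) is a version of the spectral perturbation argument of [18]. After centering and rescaling, assume $\pi(f)=0$ and $|f|\le1$. Put $m=\lceil\tau\log(2C)\rceil$, so that $\mathcal L^m$ has norm at most $1/2$ on $\mathcal H_0$. Define $\mathcal Sg=\mathcal L^m(e^{\theta f}g)$. Then

$$\mathbb E\exp\Big(\theta\sum_{j=0}^{n-1}f(x_{jm})\Big)=\int\mathcal S^n\rho.$$

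Write $g=a\rho+h$ and $\mathcal Sg=a'\rho+h'$, with $h,h'\in\mathcal H_0$. We have

$$a'-a=a\big(\pi(e^{\theta f})-1\big)+\int(e^{\theta f}-1)h,\qquad h'=\mathcal L^m\big(h+(e^{\theta f}-1)g-(a'-a)\rho\big).$$

Hence there is $K\ge1$, depending only on $C$ and $N$, such that for $|\theta|\le1$,

$$|a'|\le(1+\theta^2)|a|+K|\theta|\|h\|,\qquad\|h'\|\le\tfrac12\|h\|+K|\theta|\big(|a|+\|h\|\big).$$

For $|\theta|\le1/(4K)$, the quantity $|a|+4K|\theta|\|h\|$ therefore grows by a factor of at most $1+5K^2\theta^2$ at each step. So $\int\mathcal S^n\rho\le\exp(5K^2\theta^2n)$. For larger $|\theta|$, the same estimate follows from the trivial bound $e^{|\theta|n}$.

Hölder's inequality over the $m$ residue classes of $\{1,\dots,T\}$ now gives

$$\mathbb E\,e^{\theta T\overline f_T}\le\exp(5K^2m\theta^2T).$$

Chernoff's bound completes the proof, since $m\le(1+\log(2C))\tau$. □

**Proof of Corollary 5.2.** Comparison with $w=0$ gives $|w^\star|\le Y/\sqrt\lambda$. Put $\psi=\phi\,(y-\phi^\top w^\star)$. Then $\pi(\psi)=\lambda w^\star$ and $|\psi|^2\le2B^2Y^2(B^2+\lambda)/\lambda$. With $G_T=T^{-1}\sum_t\phi(x_t)\phi(x_t)^\top$, the normal equations give

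$$\widehat w-w^\star=(G_T+\lambda I)^{-1}\big(\overline\psi_T-\pi(\psi)\big).$$

The excess risk is at most $(B^2+\lambda)|\widehat w-w^\star|^2$, which is at most $(B^2+\lambda)\lambda^{-2}|\overline\psi_T-\pi(\psi)|^2$. Apply Theorem 5.1(3). □
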